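\documentclass[10pt]{amsart}

\usepackage{amssymb, amsmath}
\usepackage[colorlinks,linkcolor={blue},citecolor={blue},urlcolor={red}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Short proofs of probability lower bounds]{Short proofs of probability lower bounds for centered random variables and Rademacher chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Veraar showed that a non-zero second order Rademacher chaos is positive
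with probability at least $(2\sqrt3-3)/15$. We prove this, with the
larger constant $1/32$, by a reflection argument which involves only
first and second moments. One further step gives $(2-\sqrt2)/16$. We
also give short proofs of his two optimal lower bounds for $\P(\xi>0)$,
where $\xi$ is a non-zero centered random variable with two prescribed
absolute moments.
\end{abstract}

\maketitle

\section{Introduction}

This note is about the probability that a non-zero centered real random
variable $\xi$ is positive. Write $c_p=\|\xi\|_p=(\E|\xi|^p)^{1/p}$ and
$c_{p,q}=c_p/c_q$. In \cite{Ve} Veraar determined the best lower bound
for $\P(\xi>0)$ in terms of $c_{1,p}$, and the best one in terms of
$c_{4,2}$. From the latter he deduced that a non-zero Rademacher chaos
$S=\sum_{i<j}a_{ij}r_ir_j$ with real coefficients satisfies
\begin{equation}\label{eq:veraar}
\P(S>0)\geq \frac{2\sqrt3-3}{15}=0.0309\ldots.
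\end{equation}
This problem comes from quadratic optimization \cite{BNR,HLNZ}. Besides
the optimal bound in terms of $c_{4,2}$, his proof needs the sharp
inequality $\E S^4\leq 15(\E S^2)^2$, which he obtains by Gaussian
comparison and diagonalization. Dvo\v{r}\'ak and Klein
\cite[Theorem 1.4]{DK} later reached the constant
$\frac12(1-\sqrt{1-e^{-2}})=0.0350\ldots$ in the formulation with signed
sums of vectors. This is the value that the bound in terms of $c_{1,2}$
yields from the inequality $\|S\|_2\leq e\|S\|_1$ of Ivanisvili and Tkocz
\cite{IT}, which rests on complex hypercontractivity.

Our main purpose is to give a simpler proof of \eqref{eq:veraar}. We
reverse the signs of a suitable set of variables and let $Y$ be the
larger of the two values of $S$. Then $\E Y>0$ and $\|Y\|_2\leq4\E Y$,
so the Cauchy--Schwarz inequality gives
\[
2\P(S>0)\geq\P(Y>0)\geq\frac1{16}.
\]
No fourth moments, Gaussian variables or hypercontractivity are used, and
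no extremal problem has to be solved. The only auxiliary fact is an
inequality of Lata{\l}a and Oleszkiewicz for seminorms, whose proof takes
a few lines and is included. Computing $\E Y^2$ more carefully gives the
constant $(2-\sqrt2)/16=0.0366\ldots$, which also improves on \cite{DK}.

This argument is in Section \ref{sec:chaos} and can be read first.
Section \ref{sec:bounds} contains short proofs of the two optimal bounds
of \cite{Ve}, including their sharpness. The tools there are classical.
The saving comes from comparing $\xi$ directly with the extremal
variable, which removes all minimizations.

\section{Probability lower bounds}\label{sec:bounds}

Replacing $\xi$ by $-\xi$ turns each statement of this section into one
about $\P(\xi<0)$ and $\P(\xi\leq0)$. We begin with
\cite[Proposition 2.1]{Ve}. For $p\in(1,\infty)$ consider the decreasing
bijection
\[
\psi:[\tfrac12,1)\to(0,1],\qquad
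\psi(u)=2\Big(u^{-\frac1{p-1}}+(1-u)^{-\frac1{p-1}}\Big)^{-\frac{p-1}p}.
\]

\begin{proposition}\label{prop:1p}
Let $p\in(1,\infty)$, let $\xi\in L^p$ be centered and non-zero, and put
$c=c_{1,p}$ and $d=(c/2)^{p/(p-1)}$. Then
\begin{equation}\label{eq:1p}
\P(\xi>0)\geq\mu:=d\,\big(\psi^{-1}(c)\big)^{-\frac1{p-1}}
\geq d\,\Big(1-\Big(\frac d{1-d}\Big)^{p-1}\Big)^{-\frac1{p-1}}.
\end{equation}
For every $c\in(0,1]$ there is such a $\xi$ with $\P(\xi\geq0)=\mu$.
\end{proposition}

For $p=2$ one has $\mu=\frac12-\frac12\sqrt{1-c^2}$. The proof is a
single application of Jensen's inequality.

\begin{proof}
Scale $\xi$ so that $c_p=1$, and let $t=\P(\xi>0)\in(0,1)$. The
conditional expectation $\eta_t$ of $\xi$ given $\one_{\{\xi>0\}}$ takes
the values $\frac c{2t}$ and $-\frac c{2(1-t)}$ with probabilities $t$
and $1-t$. Hence
\[
1\geq\E|\eta_t|^p=\Big(\frac dt\Big)^{p-1}+\Big(\frac d{1-t}\Big)^{p-1}=:h(t).
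\]
With $u=\psi^{-1}(c)$, the definitions say that $\mu=du^{-1/(p-1)}$ and
$1-\mu=d(1-u)^{-1/(p-1)}$. Thus $\mu\leq\frac12$ and
$h(\mu)=u+(1-u)=1$. As $h$ is strictly decreasing on $(0,\frac12]$, we
get $t\geq\mu$, and the two-valued variable $\eta_\mu$ shows sharpness.
Finally, $\mu\geq d$ gives
$1-u=(\frac d{1-\mu})^{p-1}\geq(\frac d{1-d})^{p-1}$, which is the second
inequality in \eqref{eq:1p}.
\end{proof}

We turn to \cite[Proposition 2.3]{Ve}. The bound $(2\sqrt3-3)/\kappa$
below, and its range of sharpness, were found earlier by Lesley and Rotar
\cite{LR}; see also \cite{HLNZ}. We use the classical method of Chebyshev
and Markov, in which an indicator is compared with a polynomial. It has
been applied to this problem in \cite{HZZ,LHJG}, and up to normalization
our quartic is the one in \cite[Theorem 3.1, case IIIa]{LHJG}. In the
parametrization used here one identity covers both ranges of $\kappa$,
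and the expectation of the quartic never has to be computed.

\begin{proposition}\label{prop:24}
Let $\xi\in L^4$ be centered and non-zero, and put $\kappa=c_{4,2}^4$ and
$\kappa_0=\frac32(\sqrt3-1)$. Then
\[
\P(\xi>0)\geq f(\kappa):=
\begin{cases}
\frac12-\frac12\sqrt{\frac{\kappa-1}{\kappa+3}},& 1\leq\kappa\leq\kappa_0,\\[4pt]
\frac{2\sqrt3-3}{\kappa},&\kappa\geq\kappa_0.
\end{cases}
\]
For each $\kappa\geq1$, the infimum of $\P(\xi\geq0)$ over all such $\xi$
is $f(\kappa)$.
\end{proposition}

\begin{proof}
If $\kappa=1$, then $|\xi|$ is constant and both probabilities are
$\frac12$. Let $\kappa>1$. For $0<a<b$ with $a+b=1$ and
$0<\lambda\leq1$, let $\eta$ take the values $b$, $-a$, $0$ with
probabilities $\lambda a$, $\lambda b$, $1-\lambda$. Then
\[
\E\eta=0,\qquad \E\eta^2=\lambda ab,\qquad
\frac{\E\eta^4}{(\E\eta^2)^2}=\frac1\lambda\Big(\frac1{ab}-3\Big).
\]
As $b$ runs from $\frac12$ to $\frac1{\sqrt3}$, the last bracket
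increases from $1$ to $\kappa_0$. So the quotient equals $\kappa$ if we
take
\[
\lambda=1,\ \ ab=\tfrac1{\kappa+3}\quad\text{for }\kappa\leq\kappa_0,
\qquad
\lambda=\tfrac{\kappa_0}\kappa,\ \ b=\tfrac1{\sqrt3}\quad\text{for }\kappa>\kappa_0.
\]
In both cases $b\leq\frac1{\sqrt3}$ and $\P(\eta>0)=\lambda a=f(\kappa)$.
After scaling $\xi$, the moments of $\xi$ and $\eta$ of orders $1$, $2$
and $4$ agree.

The function
\[
R(x)=\begin{cases}
(x+a)^2(x^2-2ax+1-3b^2),&x\leq0,\\
(x-b)^2(x^2+2bx+1-3a^2),&x>0,
\end{cases}
\]
is non-negative because $3a^2\leq3b^2\leq1$, and $R(\eta)=0$ almost
surely. Multiplying out and using $a+b=1$, we find
\[
R(x)=x^4+(1-3a^2-3b^2)x^2+4ab(a-b)x+a^2(1-3b^2)+(b-a)\one_{\{x>0\}}.
\]
There is no cubic term. Therefore
\[
0\leq\E R(\xi)-\E R(\eta)=(b-a)\big(\P(\xi>0)-f(\kappa)\big),
\]
which is the required bound.

If $\kappa\leq\kappa_0$, then $\P(\eta\geq0)=f(\kappa)$. If
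$\kappa>\kappa_0$, we move the atom at zero to the left. Keep
$b=\frac1{\sqrt3}$, and let $\lambda\in(0,1)$ and $\e\in(0,a)$ vary. The
variable $\eta+\e(\one_{\{\eta\neq0\}}-\lambda)$ is centered, and it is
non-negative with probability $\lambda a$. Its value of $c_{4,2}^4$ is
continuous in $\lambda$ and tends to $\kappa_0/\lambda$ as
$\e\downarrow0$. By the intermediate value theorem, for small $\e$ this
value equals $\kappa$ at some $\lambda$ as close to $\kappa_0/\kappa$ as
we wish. Then $\lambda a$ is as close to $f(\kappa)$ as we wish.
\end{proof}

\section{Rademacher chaos and applications}\label{sec:chaos}

Let $(r_i)_{i\geq1}$ be independent and uniformly distributed on
$\{-1,1\}$. The following lemma is due to Lata{\l}a and Oleszkiewicz
\cite{LO}, and to Szarek \cite{Sz} when $N$ is the absolute value of a
linear form. We reproduce the known proof (see \cite{LO,KLO}).

\begin{lemma}\label{lem:LO}
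If $N$ is a seminorm on $\R^k$ and $x=(r_1,\ldots,r_k)$, then
$\Var N(x)\leq(\E N(x))^2$. Equivalently, $\E N(x)^2\leq2(\E N(x))^2$.
\end{lemma}

\begin{proof}
Let $x^i$ be $x$ with the $i$-th sign reversed. Since
$\sum_ix^i=(k-2)x$, we have $\sum_iN(x^i)\geq(k-2)N(x)$. Multiply by
$N(x)$ and take expectations. In terms of the orthonormal expansion
$N(x)=\sum_{I\subseteq\{1,\ldots,k\}}\alpha_I\prod_{i\in I}x_i$, the
result is
\[
\sum_I(k-2|I|)\alpha_I^2\geq(k-2)\sum_I\alpha_I^2,
\qquad\text{that is,}\qquad
\sum_{|I|\geq2}(|I|-1)\alpha_I^2\leq\alpha_\emptyset^2.
\]
As $N$ is even, $\alpha_I=0$ for $|I|=1$. Hence
$\Var N(x)=\sum_{|I|\geq2}\alpha_I^2\leq\alpha_\emptyset^2=(\E N(x))^2$.
\end{proof}

We can now prove the main result, which contains
\cite[Proposition 3.2]{Ve}.

\begin{proposition}\label{prop:main}
Let $S=\sum_{1\leq i<j\leq n}a_{ij}r_ir_j$ with real coefficients
$a_{ij}$. If they are not all zero, then
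\[
\P(S>0)\geq\frac1{32}>\frac{2\sqrt3-3}{15}.
\]
Consequently $\P(S\geq0)\geq\frac1{32}$ for all real coefficients.
\end{proposition}

Splitting the indices at random is a standard step in decoupling (cf.\
\cite{BT} and \cite[Chapter 3]{dlPG}), and it is equally standard to
treat a bilinear form one variable at a time. We have not found in the
literature the use of these steps together with the maximum $Y$ below.

\begin{proof}
A uniformly random division of $\{1,\ldots,n\}$ into two classes
separates each pair $i<j$ with probability $\frac12$. So we can fix a
division in which the separated pairs carry at least half of
$\sum a_{ij}^2$. Let $x$ and $y$ be the vectors of signs in the two
classes, and write
\[
S=S(x,y)=U(x)+V(y)+B(x,y),
\]
where $U$ and $V$ collect the pairs inside the classes, and the bilinear
form $B$ collects the separated pairs. The products $r_ir_j$ are centered
and orthonormal. Thus $\E U=\E V=0$, $\|U+V\|_2\leq\|B\|_2$ and
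$m:=\E|B|>0$.

Write $\E_x$ and $\E_y$ for the averages over $x$ and $y$. Lemma
\ref{lem:LO}, applied to the seminorms $x\mapsto|B(x,y)|$ and
$y\mapsto\E_x|B(x,y)|$, gives
\[
\E B^2\leq2\,\E_y(\E_x|B|)^2\leq4m^2.
\]
Replacing $x$ by $-x$ preserves $U+V$ and reverses the sign of $B$.
Therefore
\[
Y:=\max\{S(x,y),S(-x,y)\}=U+V+|B|.
\]
It follows that $\E Y=m$ and $\|Y\|_2\leq2\|B\|_2\leq4m$. By the
Cauchy--Schwarz inequality,
$m\leq\E Y\one_{\{Y>0\}}\leq\|Y\|_2\,\P(Y>0)^{1/2}$. Since both entries of
the maximum are distributed as $S$,
\begin{equation}\label{eq:last}
2\P(S>0)\geq\P(Y>0)\geq\frac{m^2}{\E Y^2}\geq\frac1{16}.\qedhere
\end{equation}
\end{proof}

This completes the proof of \eqref{eq:veraar}. A better constant results
if we expand $\E Y^2$ instead of using the triangle inequality.

\begin{corollary}\label{cor:better}
Proposition \ref{prop:main} holds with $\frac{2-\sqrt2}{16}$ in place of
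$\frac1{32}$.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:LO}, the variance of $\E_y|B|$ is at most $m^2$. Hence
$\E(U|B|)=\Cov(U,\E_y|B|)\leq m\|U\|_2$, and likewise
$\E(V|B|)\leq m\|V\|_2$. As $U$ and $V$ are orthogonal,
$\|U\|_2+\|V\|_2\leq\sqrt2\,\|U+V\|_2\leq2\sqrt2\,m$. Thus
\[
\E Y^2=\|U+V\|_2^2+\|B\|_2^2+2\E\big((U+V)|B|\big)\leq(8+4\sqrt2)m^2,
\]
and \eqref{eq:last} gives $\P(S>0)\geq1/(16+8\sqrt2)=(2-\sqrt2)/16$.
\end{proof}

\begin{remark}
Let $S=\sum_{i<j}a_{ij}\xi_i\xi_j$, with real coefficients not all zero
and independent symmetric $\xi_1,\ldots,\xi_n$. Conditioning on the
$|\xi_i|$ gives $\P(S\geq0)\geq(2-\sqrt2)/16$ without any moment
assumption. The same bound holds for $\P(S>0)$ if no $\xi_i$ has an atom
at zero.

It is noted in \cite{Ve} that \eqref{eq:veraar} remains true for i.i.d.\
symmetric variables with $\E\xi_i^2=1$ and $\E\xi_i^4\leq3$, and these
may have an atom at zero. For this variant we do use the fourth moment,
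through a count of a standard kind (compare the application to random
cuts in \cite{HZZ}). Regard the pairs $i<j$ as edges. The terms of $S^4$
with non-zero mean come from a fourfold edge, two double edges, or a
four-cycle. A cycle with consecutive edges $e,f,g,h$ contributes
$24a_ea_fa_ga_h\leq12(a_e^2a_g^2+a_f^2a_h^2)$, and two disjoint edges lie
in exactly two four-cycles. In the resulting bound, $a_e^4$ has
coefficient at most $9$. The coefficient of $a_e^2a_f^2$ is at most $18$
for adjacent edges, and is $6+24=30$ for disjoint ones. Hence
$\E S^4\leq15(\sum_ea_e^2)^2$. Since the bound in Proposition
\ref{prop:24} decreases with $\kappa$, \eqref{eq:veraar} follows.
\end{remark}

We finish with signed sums of vectors. The next result improves the
constants in \cite[Corollary 3.4]{Ve} and \cite[Theorem 1.4]{DK}.

\begin{corollary}
Let $v_1,\ldots,v_n$ be vectors in a Hilbert space, and put
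$X=\sum_ir_iv_i$ and $\sigma=(\sum_i\|v_i\|^2)^{1/2}$. Then
\[
\P(\|X\|\geq\sigma)\geq\frac{2-\sqrt2}{16}
\qquad\text{and}\qquad
\P(\|X\|\leq\sigma)\geq\frac{2-\sqrt2}{16}.
\]
\end{corollary}

\begin{proof}
Apply Corollary \ref{cor:better} to
$\|X\|^2-\sigma^2=\sum_{i<j}2\operatorname{Re}\langle v_i,v_j\rangle\,r_ir_j$
and to its negative.
\end{proof}

\end{document}
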